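# Finite State Stochastic Games: Capture Horizons and Capture Probabilities for Time-Varying Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{X_t\}$ be a controlled Markov chain with $N$ states and an additional capture state. Suppose that, from every state, every stationary strategy leads to capture within $m$ steps with probability at least $\epsilon$. Put $K=\min\{N,\log(1/\epsilon)\}$. For large $K$ and $m\ge K$, the worst-case horizon needed to guarantee the same probability for time-varying strategies is shown to be of exact order $mK/\log K$. Under the contraction condition of Kushner and Chamberlain, where $m=N$, this order is $N^2/\log N$ when $\epsilon\le e^{-N}$. The worst-case loss of capture probability at any horizon $n\ge m\ge N$ is also determined, within a factor $N^{O(\log N)}$ in general and within a factor polynomial in $N$ when $n\ge 2N$. For $m=n\ge N^2$ the loss is $e^{N/e}$, up to a polynomial factor. The examples have at most two actions per state.

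## I. Introduction

The comparison of stationary and time-varying strategies over a finite horizon has lately received attention in the literature on Markov decision processes [2]–[4]. One form of the problem already occurs in the work of Kushner and Chamberlain [1] on games of pursuit and evasion. Their hypotheses concern powers of a single transition matrix, while their convergence proof uses products of different matrices. This paper determines how much is lost in passing from the one to the other.

In [1] the states are $0,1,\dots,N$, and state $0$ (capture) is absorbing. Stationary strategies $u$ of the pursuer and $v$ of the evader determine a substochastic matrix $P(u,v)$ on $1,\dots,N$ and a vector $k(u,v)$ of bounded costs. Write $\|\cdot\|$ for the maximum norm of a vector and for the largest row sum of a nonnegative matrix. One of two conditions is imposed.

(A-1): $\|P^N(u,v)\|\le 1-\epsilon$ for all $u,v$ and some $\epsilon>0$.

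(A-2): The costs have a positive lower bound, and there are $\tilde u$ and $\epsilon>0$ with $\|P^N(\tilde u,v)\|\le1-\epsilon$ for all $v$.

Suppose also that inf and sup commute in the one-step games (A-3), and that the action sets are compact and the data continuous (A-4). By Theorem 1 of [1], the game then has a value $C$, which is the unique fixed point and the limit of the iteration

$$C^n=\inf_u\sup_v\,[P(u,v)C^{n-1}+k(u,v)].\tag{1}$$

The first step of that proof asserts that products of $N$ different matrices have norm at most $1-\epsilon^1$ for some $\epsilon^1>0$. No estimate of $\epsilon^1$ is given.

Both conditions can be treated together. A *family* consists of nonempty sets $R_1,\dots,R_N$ of probability vectors on $\{0,\dots,N\}$. For (A-1), $R_i$ is the set of all rows which the two players can produce at state $i$. For (A-2), it is the set of rows which the evader can produce against $\tilde u$. A stationary strategy $w$ selects a row from each $R_i$, and $P(w)$ is the resulting matrix on $1,\dots,N$. Put

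$$\epsilon_m=1-\sup_w\|P^m(w)\|,\qquad \eta_n=1-\sup_{w^1,\dots,w^n}\|P(w^1)\cdots P(w^n)\|.$$

These are the capture probabilities guaranteed against stationary strategies in $m$ steps and against time-varying strategies in $n$ steps.

How long must a product be before the constant $\epsilon$ of the hypothesis is recovered? Does a fixed multiple of $N$ suffice? If a shorter product is used, how much of $\epsilon$ survives? To make these questions precise, let $W(N,m,\epsilon)$ be the least $n$ such that $\epsilon_m\ge\epsilon$ implies $\eta_n\ge\epsilon$ for all $N$-state families. Let $\Gamma(N,m,n)$ be the supremum of $\epsilon_m/\eta_n$ over the $N$-state families with $\epsilon_m>0$.

Put $K=\min\{N,\log(1/\epsilon)\}$. Theorem 1 shows that $W$ is of order $mK/\log K$ whenever $K$ is large and $m\ge K$. Thus no fixed multiple of $N$ suffices. For $\epsilon\le e^{-N}$, the worst-case number of steps which (1) needs under (A-1) to reduce its error by the factor $1-\epsilon$ is of order $N^2/\log N$.

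Theorem 2 shows that, for $n\ge m\ge N\ge2$,

$$\log\Gamma(N,m,n)=m\log\Big[1+\frac Nn\Big(1-\frac Nn\Big)^{n/N-1}\Big]+O(\log^2N),$$

where $0^0=1$. The error term is $O(\log N)$ if $n\ge2N$. In particular, over a common horizon of at least $N^2$ steps, the largest advantage which an evader can draw from a clock is a factor $e^{N/e+O(\log N)}$. The leading constant in Theorem 1 and the exact order of these error terms are not determined.

The qualitative theory is classical. Veinott [5] showed for finite models that all strategies are transient if the stationary ones are. Blondel and Nesterov [6] showed that, for nonnegative matrices with independently chosen rows, products and powers have the same worst-case asymptotic rate. The losses studied here therefore belong to the finite horizon. Ashkenazi-Golan, Flesch, Predtetchinski and Solan [4] compare strategies for avoiding a state in a fixed model as the horizon tends to infinity.

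The closest quantitative work is that of Li, Wang and Yang [2]. For a controller who maximizes the expected number of visits to a state-action pair, they show that stationary strategies lose at most a factor $e^{O(N\log N)}$, independently of the horizon. Zhang, Ji and Du [3] obtain polynomial comparisons for visits to the initial state, and for maximal reaching probabilities at nearby horizons. Neither paper determines $W$ or $\Gamma$, which concern a controller who avoids the target.

The use of a discounted problem to select a stationary strategy is taken from [2]. The comparison in Lemma 2 is a discrete form of the barrier method for branching processes; see Bramson [7]. The chains of slow states in the examples are discrete versions of the Erlang chains, whose extremal role for phase-type distributions is known from O'Cinneide [8] and Yao [9].

## II. Capture in Discrete Markov Games

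The order of the argument is as follows. Lemma 1 compares both capture probabilities with one discounted problem, and Lemma 2 estimates a recursion which occurs in the comparison. Together they yield all the upper bounds. Theorem 1 treats the horizon $W$, and Corollary 1 applies it to the iteration (1). The lower bound for $\Gamma$ needs a finer example, which rests on a combinatorial fact about rotations (Lemma 3). It is given in Theorem 2.

Taking the closure of each $R_i$ changes neither $\epsilon_m$ nor $\eta_n$, so the $R_i$ are assumed compact. Define $h_r(0)=1$ and, for $i\ge1$,

$$h_0(i)=0,\qquad h_{r+1}(i)=\min_{p\in R_i}\sum_{j=0}^Np_jh_r(j).\tag{2}$$

By backward induction, $h_n(i)$ is the least probability of capture within $n$ steps from $i$, even among rules which use the whole past. It is attained by a sequence $w^1,\dots,w^n$. Hence $\eta_n=\min_ih_n(i)$, and $\eta_n$ is nondecreasing in $n$. An example with fewer than $N$ states can be enlarged, without changing $\epsilon_m$ or $\eta_n$, by adding states from which capture is immediate.

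Fix $\kappa>0$. Let $g\in[0,1]^{N+1}$ be the solution of

$$g_0=1,\qquad(1+\kappa)g_i=\min_{p\in R_i}\sum_{j=0}^Np_jg_j\quad(i\ge1),\tag{3}$$

which exists and is unique by the contraction principle. Put $\gamma=\min_ig_i$. Define $f_0(r)=1$ and, for $j\ge1$,

$$f_j(0)=0,\qquad f_j(r+1)=\min\{1,\ f_j(r)+\kappa f_{j-1}(r)\}.\tag{4}$$

Put $Y_n=\kappa\sum_{r=0}^{n-1}f_{N-1}(r)$. Induction on $r$ gives $f_j(r)\le f_{j-1}(r)$. Therefore

$$f_{N-1}(n)\ge f_N(n)=\min\{1,Y_n\}.\tag{5}$$

**Lemma 1.** *A. Under a stationary strategy which attains the minima in (3), the probability of capture within $m$ steps from $i$ is at most $(1+\kappa)^mg_i$. In particular, $\epsilon_m\le(1+\kappa)^m\gamma$.*

*B. For all $n$ and $i$,*
$$h_n(i)\ge\min\{1,Y_n\}\,g_i,\qquad \eta_n\ge\frac{\gamma Y_n}{1+\gamma Y_n}.$$

*C. Let $0\le r_0\le n$ be an integer with $(1+\kappa)^{-r_0}\le\gamma$. Then the second inequality of (B) also holds with $\kappa(n-r_0)$ in place of $Y_n$.*

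**Proof.** Under the strategy in (A), $Eg_{X_{t+1}}\le(1+\kappa)Eg_{X_t}$. Since $g\ge0$ and $g_0=1$, (A) follows.

For (B) and (C), suppose that $\phi_0,\dots,\phi_n$ are convex nondecreasing functions on $[\gamma,1]$, that $M>0$, and that

$$\phi_r(1)\le M,\qquad\phi_0(g_i)=0,\qquad\phi_{r+1}(g_i)\le\phi_r((1+\kappa)g_i)\quad(i\ge1).\tag{6}$$

For $p\in R_i$, Jensen's inequality and (3) give
$$\sum_jp_j\phi_r(g_j)\ge\phi_r((1+\kappa)g_i)\ge\phi_{r+1}(g_i).$$
Induction in (2) then gives

$$Mh_n(i)\ge\phi_n(g_i).\tag{7}$$

To prove (B), number the states so that $1=g_0>g_1\ge\dots\ge g_N=\gamma$. Let $\phi_r$ be the continuous function with $\phi_r(\gamma)=\gamma Y_r$ and with slope $f_j(r)$ on $[g_{j+1},g_j)$, $0\le j<N$. It is convex and nondecreasing. For $i\ge1$, its slope to the right of $g_i$ is at least $f_{i-1}(r)$. By (4),

$$\begin{aligned}\phi_{r+1}(g_i)-\phi_r(g_i)&\le\kappa\gamma f_{N-1}(r)+\kappa\sum_{j=i}^{N-1}f_{j-1}(r)(g_j-g_{j+1})\\&\le\kappa g_if_{i-1}(r)\ \le\ \phi_r((1+\kappa)g_i)-\phi_r(g_i).\end{aligned}$$

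So (6) holds with $M=\gamma Y_n+1-\gamma$. By (5) and (7),

$$h_n(i)\ge\frac{\gamma Y_n+(g_i-\gamma)\min\{1,Y_n\}}{\gamma Y_n+1-\gamma}.$$

This implies the second inequality of (B). If $Y_n\le1$, the numerator is $Y_ng_i$ and the denominator is at most 1. If $Y_n>1$, the fraction is $(g_i+s)/(1+s)\ge g_i$, where $s=\gamma(Y_n-1)$. This proves the first inequality.

To prove (C), put $\theta_r=\max\{\gamma,(1+\kappa)^{-r}\}$ and
$$\phi_r(x)=(x-\theta_r)^++\kappa\gamma(r-r_0)^+.$$
The last inequality of (6) follows from $\theta_r\le(1+\kappa)\theta_{r+1}$ when $r<r_0$, and from $\kappa g_i\ge\kappa\gamma$ when $r\ge r_0$. Apply (7) with $M=1+\kappa\gamma(n-r_0)$. Q.E.D.

Define
$$\kappa(p)=p(1-p)^{(1-p)/p}\quad(0<p<1),\qquad\kappa(1)=1.$$
The inequalities $p\le-\log(1-p)\le p/(1-p)$ give

$$2-p\le e^{1-p}\le p/\kappa(p)\le e.\tag{8}$$

For integers $1\le s\le n$, the number $\binom ns\kappa(s/n)^s$ is the probability of exactly $s$ successes in $n$ independent trials with success probability $s/n$. It equals $a_n/(a_sa_{n-s})$, where $a_t=t!\,e^t/t^t$ and $a_0=1$. Since $a_t$ increases and $a_s\le e\sqrt s$,

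$$\frac1{e\sqrt s}\le\binom ns\kappa(s/n)^s\le1.\tag{9}$$

**Lemma 2.** *If $n\ge N$ and $\kappa=\kappa(N/n)$, then $Y_n\ge1/(15N^{3/2})$.*

**Proof.** If $n=N$, then $\kappa=1$ and $f_j(j)=1$, so $Y_n\ge1$. Otherwise put $p=N/n<1$ and

$$F_j(r)=\kappa^j\Big[\binom rj-\frac p{1-p}\binom r{j+1}\Big].$$

Then $F_0(r)\le1$. For $j\ge1$, we have $F_j(0)=0$ and $F_j(r+1)=F_j(r)+\kappa F_{j-1}(r)$.

If $F_j(r)>0$, then $0\le r-j<(j+1)(1-p)/p$. Since $\binom rjp^j(1-p)^{r-j}\le1$, this implies

$$F_j(r)\le(1-p)^{j(1-p)/p-(r-j)}\le(1-p)^{-(1-p)/p}\le e.$$

Thus $F_j(r)\le e$ always, and induction in (4) gives $F_j(r)\le ef_j(r)$. Consequently, by (9),

$$eY_n\ge\kappa\sum_{r<n}F_{N-1}(r)=F_N(n)=\frac{\kappa^N}{N+1}\binom nN\ge\frac1{e(N+1)\sqrt N}.$$

The lemma follows since $2e^2<15$. Q.E.D.

One elementary count is used in both examples. Consider a route through $s$ states at which the process may wait and $q$ states which it leaves after one step. The number of ways to time the route so that it is completed within $t$ steps is $\binom{t-q}s$.

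**Theorem 1.** *There are absolute constants $c_1,c_2,K_0>0$ with the following property. If $0<\epsilon<1$, $K=\min\{N,\log(1/\epsilon)\}$ and $m\ge K\ge K_0$, then*

$$c_1\frac{mK}{\log K}\le W(N,m,\epsilon)\le c_2\frac{mK}{\log K}.\tag{10}$$

*If $N\to\infty$ with $m\ge N$ and $N^{-1}\log(1/\epsilon)\to\infty$, then*

$$\Big(\frac1{2e}-o(1)\Big)\frac{mN}{\log N}\le W(N,m,\epsilon)\le\Big(\frac1e+o(1)\Big)\frac{mN}{\log N}.\tag{11}$$

*The lower bounds hold already for families with at most two rows in each $R_i$.*

**Proof.** All asymptotic statements refer to $K\to\infty$, with the auxiliary number $\delta$ fixed. They are uniform in the other parameters. In particular, $\epsilon\le1/2$ may be assumed.

1°. Let $\epsilon_m\ge\epsilon$. Lemma 1(A) gives $\gamma\ge\epsilon e^{-\kappa m}$. Suppose that $Y_n\ge2e^{\kappa m}$, or that $\kappa(n-r_0)\ge2e^{\kappa m}$ with $r_0$ as in Lemma 1(C). Then
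$$\eta_n\ge\frac{2\epsilon}{1+2\epsilon}\ge\epsilon.$$

2°. Suppose that $K=N$. Fix $0<\delta<1$ and put
$$n_0=\Big\lceil\frac{mN}{e(1-\delta)\log N}\Big\rceil,\qquad\kappa=\kappa(N/n_0).$$
Since $m\ge N$, we have $N/n_0\to0$. By (8), $\kappa m=(1-\delta+o(1))\log N$.

Lemma 2 and (5) give $f_{N-1}(n_0)\ge1/(15N^{3/2})$. Also
$$f_{N-1}(r+1)\ge\min\{1,(1+\kappa)f_{N-1}(r)\}.$$
Hence $f_{N-1}(r)=1$ for $r\ge n_0+n_1$, where $n_1=O(\kappa^{-1}\log N)=O(m)$.

Put $n_2=\lceil2e^{\kappa m}/\kappa\rceil=O(mN^{1-\delta/2})$ and $n=n_0+n_1+n_2$. Then $Y_n\ge\kappa n_2\ge2e^{\kappa m}$. By 1°, $W\le n=(1+o(1))n_0$. Since $\delta$ is arbitrary, this proves the upper bound in (11), and that in (10) when $K=N$.

3°. Suppose that $K=\log(1/\epsilon)$. Take $\kappa=(\log K)/(2m)$. Then $\gamma\ge e^{-K}K^{-1/2}$, so Lemma 1(C) applies with
$$r_0=\Big\lceil\frac{K+\frac12\log K}{\log(1+\kappa)}\Big\rceil.$$
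By 1°, $W\le r_0+\lceil2\sqrt K/\kappa\rceil=O(mK/\log K)$. This completes the upper bounds.

4°. The example for the lower bounds is now constructed. Fix $0<\delta\le1/4$ and put

$$l=\Big\lceil\frac{2\log K}{1-2\delta}\Big\rceil,\qquad\rho=\delta^{-l},\qquad\zeta=\frac{\delta l}m.$$

Let $b$ be the largest integer with $b(l+1)+3\le N$ and $\epsilon\rho^b\le1/2$. Then $b\le K$ and

$$b=\frac{1+o(1)}l\min\Big\{N,\ \frac{\log(1/\epsilon)}{\log(1/\delta)}\Big\}.\tag{12}$$

Put $n=\lfloor bm/e\rfloor$ and $a=\epsilon/(2nb)$.

The states are a source $z$, an idle state $y$, gates $d_0,\dots,d_b$, and blocks $B_0,\dots,B_{b-1}$. Each block is a row of $l$ states. The evader may open or close each of $d_1,\dots,d_{b-1}$. The gate $d_0$ is always open, and $d_b$ is always closed. The basic motion is as follows.

- From $z$, move to $d_j$ with probability $a\rho^{b-j}$, $0\le j<b$. Otherwise stay.
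- From an open gate $d_j$, move to the first state of $B_j$.
- In $B_j$, advance one state with probability $\zeta$, and otherwise stay. The successor of the last state is $d_{j+1}$.
- From a closed gate $d_j$, move to $0$ with probability $\rho^{j-b}$. Otherwise move to $y$.
- At $y$, stay.

In addition, at each step taken from a state other than $z$, an independent trial causes immediate capture with probability $\sigma$, where $(1-\sigma)^m=1-\epsilon$. Thus $\sigma\le2\epsilon/m$.

The probability $\alpha$ of leaving $z$ in one step satisfies
$$\alpha\le2a\rho^b\le\frac1{2nb}\le\zeta<1$$
for large $K$.

5°. Start at $z$ and use the following rule. If the first move is to $d_0$, open every gate which can be opened. If the first move is to another gate, close that gate.

In the first case, capture by the basic motion requires $bl$ advances within $n$ steps. The probability of this is at most

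$$\binom n{bl}\zeta^{bl}\le\Big(\frac{en\zeta}{bl}\Big)^{bl}\le\delta^{bl}=\rho^{-b}.$$

Hence each of the $b$ possible first moves contributes at most $na$ to the probability of capture by the basic motion. The total is at most $\epsilon/2$. The additional trials contribute at most
$$(n\alpha)(n\sigma)\le\frac1{2b}\cdot\frac{bm}e\cdot\frac{2\epsilon}m=\frac\epsilon e.$$
Therefore $\eta_n<\epsilon$.

6°. Now fix a stationary strategy. The source is never re-entered. From any other initial state, the additional trials alone give capture within $m$ steps with probability at least $\epsilon$.

Start at $z$. Since $d_0$ is open and $d_b$ is closed, there is a $j$ with $d_j$ open and $d_{j+1}$ closed. The route $z,d_j,B_j,d_{j+1},0$ has $\binom{m-2}{l+1}$ timings. Each waiting step has probability at least $1-\zeta$ in the basic motion, and the additional trials can only hasten capture. So the probability of capture within $m$ steps is at least

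$$a\rho\,\zeta^l(1-\zeta)^m\binom{m-2}{l+1}=a\Big(\frac lm\Big)^l(1-\zeta)^m\binom{m-2}{l+1}=am\,e^{(1-\delta+o(1))l}.$$

The last equality uses Stirling's formula, $l\to\infty$ and $l/m\to0$. Since $am\ge\epsilon/b^2\ge\epsilon/K^2$ and $e^{(1-2\delta)l}\ge K^2$, this probability is at least $\epsilon e^{(\delta+o(1))l}$. Thus $\epsilon_m\ge\epsilon$ for large $K$.

7°. By 5° and 6°, $W>n$. By (12),
$$n=(1+o(1))\frac{1-2\delta}{2e}\cdot\frac m{\log K}\min\Big\{N,\ \frac{\log(1/\epsilon)}{\log(1/\delta)}\Big\}.$$
The choice $\delta=1/4$ gives the lower bound in (10). Under the conditions of (11), the minimum is eventually $N$ for each fixed $\delta$. Letting $\delta\to0$ gives the lower bound in (11). Q.E.D.

**Corollary 1.** *Let $K=\min\{N,\log(1/\epsilon)\}\ge K_0$. Consider the $N$-state games which satisfy (A-1) with constant $\epsilon$, (A-3) and (A-4). The least $n$ for which the iteration (1) satisfies*
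$$\|C^n-C\|\le(1-\epsilon)\|C^0-C\|$$
*for all these games and all $C^0$ is of order $NK/\log K$. The lower bound holds already for games which also satisfy (A-2).*

**Proof.** Inequality (17) of [1] bounds $C-C^n$ above and below by products of $n$ matrices $P(u,v)$ applied to $C-C^0$. So $\|C^n-C\|\le(1-\eta_n)\|C^0-C\|$, and Theorem 1 gives the upper bound.

For the lower bound, take the example of 4° with $m=N$. Give the pursuer a single action, and let the evader choose the rows. By Theorem 1 of [1] with unit costs, there is a vector $C$ with
$$C_i=1+\max_{p\in R_i}\sum_{j\ge1}p_jC_j.$$
Now assign the cost $C_i-\sum_{j\ge1}p_jC_j\ge1$ to the row $p$ at state $i$. The resulting game satisfies (A-1)–(A-4) and has value $C$, and (1) becomes
$$C^n-C=\max_wP(w)(C^{n-1}-C).$$
If $C^0_i=C_i+1$ for all $i$, then $C^n_i-C_i=1-h_n(i)$ by (2). Hence $\|C^n-C\|=1-\eta_n$, and 5° and 7° apply. Q.E.D.

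In the example of Theorem 1, a stationary evader is made to cross one of $b$ equal blocks. For long equal horizons this design leads to the factor $b^{N/b}$, which is at most $3^{N/3}$. To reach $e^{N/e}$, the evader must be made to cross a prescribed fraction of the states, which need not be the reciprocal of an integer. The next lemma achieves this with few gates.

Let $A\subset\{0,\dots,L-1\}$. A point $x\in\{1,\dots,L-1\}$ is an *entry* of $A$ if $x\in A$ and $x-1\notin A$. It is an *exit* if $x-1\in A$ and $x\notin A$. Suppose that each point of a set $D\subset\{1,\dots,L-1\}$ is labeled open or closed. Say that $A$ *fits* the labeling if every entry is an open point of $D$ and every exit is a closed point of $D$.

**Lemma 3.** *For integers $1\le l<L$, there is a set $D\subset\{1,\dots,L-1\}$ with*
$$|D|\le\frac{4L\log_2(2L)}{\min\{l,L-l\}}$$
*such that every labeling of $D$ is fitted by some set $A$ of size $l$ which has at most three entries and exits in all.*

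**Proof.** Complementing $A$ exchanges entries and exits. By exchanging the two labels, we may therefore assume that $l\le L/2$.

Let $x_k\in\{0,\dots,L-1\}$ be the residue of $kl$ modulo $L$. Call $k\ge0$ a *wrap* if $x_k<l$. Then $0$ is a wrap and $1$ is not. Any $\lceil L/l\rceil$ consecutive indices include a wrap.

Put $J_0=L$. Given $J_t$, let $k_t$ be the largest wrap not exceeding $J_t/2$. If $k_t=0$, stop and put $T=t$. Otherwise put $J_{t+1}=k_t-1\ge1$. Define

$$I=\bigcup_{t=0}^T\big(\{k_t\}\cup\{2k_t,2k_t+1,\dots,J_t\}\big),\qquad D=\{x_k:k\in I\}\setminus\{0\}.$$

Each $t$ contributes at most $2\lceil L/l\rceil+1\le4L/l$ indices. Since $1\le J_t\le2^{-t}L$, we have $T+1\le\log_2(2L)$. This gives the bound on $|D|$.

Suppose that some labeling is fitted by no set of the required kind. Call $k\in I$ *good* if $k=0$, or if $x_k$ is nonzero and open. Two rules follow.

(i) *If $k$ is good and $k+1\in I$, then $k+1$ is good.* Consider the set $\{x_k,\dots,x_k+l-1\}$ reduced modulo $L$. Its only possible entry is $x_k$, and its only possible exit is $x_{k+1}$. It would fit if $x_{k+1}$ were zero or closed.

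(ii) *If $k>0$ is a wrap, $k-1$ and $k$ are good, and $2k\in I$, then $2k$ is good.* Put $x=x_k$, so that $0<x<l$. Then $x_{k-1}=x+L-l$ and $x_{2k}=2x<x+L-l$. The set
$$\{x,\dots,2x-1\}\cup\{x+L-l,\dots,L-1\}$$
has size $l$. Its entries are $x_k$ and $x_{k-1}$, and its only exit is $x_{2k}$. It would fit if $x_{2k}$ were closed.

Now $2k_T=0$ is good, so $J_T$ is good by repeated use of (i). If $J_{t+1}=k_t-1$ is good, then $k_t$ is good by (i), $2k_t$ is good by (ii), and $J_t$ is good by (i). Hence $J_0=L$ is good. But $x_L=0$, a contradiction. Q.E.D.

**Theorem 2.** *Let $n\ge m\ge N\ge2$, and put*
$$\kappa=\kappa(N/n),\qquad\Lambda=1+\log\frac n{n-N+1}.$$
*Every family with compact $R_i$ has a stationary strategy under which, from every state $i$, the probability of capture within $m$ steps is at most $15N^{3/2}(1+\kappa)^mh_n(i)$. Moreover, for an absolute constant $c_3$,*

$$N^{-c_3\Lambda}(1+\kappa)^m\le\Gamma(N,m,n)\le15N^{3/2}(1+\kappa)^m.\tag{13}$$

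*The lower bound holds already for families with at most two rows in each $R_i$.*

Note that $\Lambda\le1+\log N$ always, and that $\Lambda<2$ when $n\ge2N$.

**Proof.** 1°. The first assertion follows from Lemma 1(A), Lemma 1(B) and Lemma 2. Applying it at a state which minimizes $h_n$ gives the upper bound in (13).

2°. For the lower bound, put $j=\lfloor(m-2)\kappa/(1+\kappa)\rfloor$. By (8), $\kappa\le1$ and $n\kappa/(1+\kappa)\le N/2$. So $j\le N/2$.

Suppose first that $j\le1+40\log_2(2N)$. Then $(1+\kappa)^m\le e^{\kappa m}\le e^{2j+4}$, which is bounded by a fixed power of $N$. The family with immediate capture gives $\Gamma\ge1$, and this suffices.

Assume from now on that $l=j-1>40\log_2(2N)$. The binomial law with $m-3$ trials and success probability $\kappa/(1+\kappa)$ has mode $j$ and mean at most $N/2$. By Markov's inequality, it gives mass at least $1/2$ to $\{0,\dots,N-1\}$. Its mode therefore has mass at least $1/(2N)$, and

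$$\binom{m-3}j\kappa^j\ge\frac{(1+\kappa)^m}{16N}.\tag{14}$$

Put
$$G=\Big\lfloor\frac{8N\log_2(2N)}l\Big\rfloor,\qquad L=N-1-G,\qquad\lambda=\kappa\Big(\frac{L+1}n\Big).$$
Then $1\le G\le N/5$ and $L\ge3l/2$, so that $\min\{l,L-l\}\ge l/2$. Lemma 3 supplies a set $D$ with $|D|\le G$.

3°. The example has a source $z$, ladder states $b_0,\dots,b_{L-1}$, and a gate $d_x$ for each $x\in D$. Their number is $N'=L+1+|D|\le N$. Write $b_L$ for the capture state. Arrange the states in the order $z,b_0,\dots,b_L$, with $d_x$ inserted between $b_{x-1}$ and $b_x$. The evader may open or close each gate. The forward moves and their weights are as follows.

| From | To | Weight |
|---|---|---|
| $z$ | $b_0$ | $\lambda$ |
| $z$ | each $d_x$ | $\lambda/N$ |
| $b_{x-1}$ | $b_x$ | $\lambda$ |
| $b_{x-1}$ | $d_x$, if $x\in D$ | $\lambda/N$ |
| open $d_x$ | $b_x$ | $1$ |
| closed $d_x$ | $b_L$ | $1$ |
| closed $d_x$ | each $d_y$ with $y>x$ | $1/N$ |

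Let $\xi>0$ be small. A move of weight $a$ which advances $r$ places in the order has probability $a\xi^r$. With the remaining probability, the source and the ladder states keep their place, while a gate returns to $z$. All other parameters stay fixed as $\xi\to0$.

A *route* is a sequence of forward moves from $z$ to capture, and its weight is the product of the weights of its moves. Every route advances $N'$ places. Each timing of a route of weight $a$ which the evader's rule permits therefore has probability $a\xi^{N'}(1+O(\xi))$. A trajectory from $z$ to capture which includes a return from a gate has probability $O(\xi^{N'+1})$. There are only finitely many trajectories of length at most $n$.

4°. Start at $z$. Let the evader open all gates if the first move is to $b_0$, and close all gates otherwise.

A route of the first kind passes through $z$, all $L$ ladder states, and any subset of the gates. These routes have total weight $\lambda^{L+1}(1+1/N)^{|D|}\le e\lambda^{L+1}$, and each has at most $\binom n{L+1}$ timings.

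A route of the second kind passes only through $z$ and a nonempty subset of the gates. These routes have total weight at most $e\lambda$, and each has at most $n$ timings.

By (9), $\lambda^{L+1}\binom n{L+1}\le1$. By (8), $n\lambda\le N$. Thus

$$\eta_n\le\big(e(N+1)+O(\xi)\big)\xi^{N'}.\tag{15}$$

5°. Fix a stationary strategy, that is, a labeling of $D$. Every action has a forward move. From any state other than $z$, capture is therefore possible in at most $N\le m$ forward moves, which advance at most $N'-1$ places. Its probability is at least a positive constant times $\xi^{N'-1}$.

For the initial state $z$, take the set $A$ given by Lemma 3 and form a route as follows.

- From $z$, go to $b_0$ if $0\in A$. Otherwise go through the gate at the first entry of $A$, which is open.
- Within an interval of $A$, move along the ladder and bypass the gates.
- At an exit, move to its gate, which is closed. From there go through the open gate at the next entry, or to capture if there is no further entry.

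This route visits $z$, exactly $l$ ladder states, and at most three gates. Its weight is at least $\lambda^jN^{-3}$, and it has at least $\binom{m-3}j$ timings. Hence, as $\xi\to0$,

$$\epsilon_m\ge\Big(N^{-3}\lambda^j\binom{m-3}j+O(\xi)\Big)\xi^{N'}.$$

Combining this with (14) and (15) gives

$$\Gamma(N,m,n)\ge\Big(\frac\lambda\kappa\Big)^j\frac{(1+\kappa)^m}{16eN^4(N+1)}.\tag{16}$$

6°. It remains to compare $\lambda$ with $\kappa$. For $0<p<1$,

$$\frac d{dp}\log\kappa(p)=\frac{-\log(1-p)}{p^2}\le\frac{1-\log(1-p)}p.$$

Integrate from $(N-G)/n$ to $N/n$ and substitute $p=(N-t)/n$. Since $n-N+t\ge\min\{1,t\}(n-N+1)$,

$$\log\frac\kappa\lambda\le\frac1{N-G}\int_0^G\Big(1+\log\frac n{n-N+t}\Big)dt\le\frac{G\Lambda+1}{N-G}\le\frac{5G\Lambda}{2N}.$$

As $j\le2l$ and $lG\le8N\log_2(2N)$, it follows that
$$j\log(\kappa/\lambda)\le40\Lambda\log_2(2N).$$
Substitution in (16) gives the lower bound in (13). Q.E.D.

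**Corollary 2.** *Uniformly for $N\ge2$ and $n\ge N^2$,*
$$\Gamma(N,n,n)=e^{N/e+O(\log N)}.$$
*Uniformly for $N\ge2$ and integers $t\ge2$,*
$$\Gamma(N,N,tN)=\Big(1+\frac{(t-1)^{t-1}}{t^t}\Big)^Ne^{O(\log N)}.$$

**Proof.** In both cases $\Lambda<2$. By (8), $n\log(1+\kappa(N/n))=N/e+O(N^2/n)$. Also $\kappa(1/t)=(t-1)^{t-1}/t^t$. Apply (13). Q.E.D.

Thus, under the hypotheses of [1], products of length $2N$ can still lose a factor $(5/4)^N$, up to a power of $N$.

The lower bounds of both theorems remain true if the hypothesis is imposed on random stationary strategies as well. Replacing each $R_i$ by its convex hull does not change (2). Given a random stationary strategy, label each gate with an action which is used there with probability at least $1/2$. The routes in 6° of Theorem 1 and 5° of Theorem 2 pass through at most three gates, so their probabilities fall by a factor of at most 8, which both estimates absorb. The bounds for the other initial states are unchanged, apart from the constant multiplying $\xi^{N'-1}$.
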